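# A Short Proof of Correctness for the Open Weak CAD Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Dai, Hong and Xia attach to each nonzero $f\in\mathbb Z[x_1,\dots,x_n]$ projection polynomials $h_1,\dots,h_{n-1}$, built from gcds of iterated resultants, and prove that $f$ is open weak delineable over every $h_j$. A short, self-contained proof of this theorem is given, with no added hypothesis. The idea is to follow one interval in the fibers of an open set as the base point approaches the boundary of the projection. Beyond basic facts on resultants and limits, only Bézout's identity and Rolle's theorem are used. The proof needs no delineability theorem and no connectedness theorem for complements of sets of codimension two. As an application, the open sample theorem of the same authors is recovered.

*Key words:* open weak CAD, open weak delineable, CAD projection, open sample.

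## 1. Introduction

This paper gives a short proof that the open weak CAD projection algorithm of Han, Dai, Hong and Xia (2017) is correct. We first recall the result and how it has been proved, and then describe what changes here.

Cylindrical algebraic decomposition (CAD) goes back to Collins (1975). Its projection phase was reduced by McCallum (1998) and Brown (2001), among others, and the underlying theory is still being developed (Michel, Brown and Mathonet, 2027). For strict inequalities the cells of full dimension suffice, which leads to open, or generic, CAD (McCallum, 1993; Strzeboński, 2000).

Han, Dai and Xia (2014) discovered that one may eliminate variables in several orders and keep only the gcd of the results, provided the sample points avoid certain auxiliary polynomials. Han, Dai, Hong and Xia (2017), cited below as [HDHX], developed this into the theory of open weak CAD. From a nonzero $f\in\mathbb Z[x_1,\dots,x_n]$, their algorithm computes $h_j\in\mathbb Z[x_1,\dots,x_j]$ for $1\le j<n$. Their main theorem [HDHX, Theorem 29] says that the projection to $\mathbb R^j$ of a component of $f\ne0$ contains every component of $h_j\neq0$ that it meets.

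The proof in [HDHX] has three layers.

1. The delineability theorems of McCallum and Brown handle the elimination of one variable.
2. Two connectedness theorems of Han, Jin and Xia (2016), on coprime and on semi-definite polynomials, are developed into a criterion for a zero set to have codimension at least two (Lemmas 19–21).
3. A relative version of open weak delineability is compared with the original one and carried through projections and through gcds (Lemma 24, Theorems 25 and 26).

The first layer is needed only over open sets, where one can argue with continuous root functions instead, as Han, Jin and Xia (2016, Lemma 23) do. The precursor theorem of Han, Dai and Xia (2014, Theorem 3) likewise rests on delineability, connectedness and gluing. We know of no other proof.

We replace the three layers by one statement about the boundary of an open set, Proposition 5. Let a base point approach the boundary of the projection of the set, and follow an interval in its fiber. Along a subsequence, the interval survives, shrinks to a point, or escapes to infinity. Each outcome forces projection polynomials to vanish. Coprimality serves only to let the approaching fibers avoid the auxiliary zero set. The gcd step needs no geometry, because all orders of elimination give equations for the same boundary.

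The operator and the theorems reproved here belong to the authors above, and several ingredients are also known. Explaining the boundary of a projection by critical points and points at infinity is familiar from discriminant varieties (Lazard and Rouillier, 2007); see also Hong and Safey El Din (2012) and Chen et al. (2013). Lemma 4(2), for two polynomials, is Lemma 10 of Han, Jin and Xia (2016). Our check that the auxiliary sets stay coprime is the divisibility argument that ends the proofs of Theorems 25 and 26 in [HDHX]. The contribution here is the direct proof of Proposition 5 and the reduction of the theorem to it.

The paper is organized as follows. Section 2 states the problem, and Section 3 records two standard algebraic facts. Section 4 proves the boundary property, recalls the algorithm and proves its correctness. Section 5 derives the relative form of the theorem and the open sample theorem. Section 6 gives examples. The main proof is complete at the end of Section 4.

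## 2. Problem: Open Weak Delineability

In this section, we state what the algorithm must achieve. A *component of $f\neq0$* means a connected component of the real set on which $f$ does not vanish. Such a component is open. Write $\pi^n_j(x_1,\dots,x_n)=(x_1,\dots,x_j)$.

**Definition 1** (Open weak delineable, [HDHX]). Let $f\in\mathbb R[x_1,\dots,x_n]$ and $1\le j<n$. Call $f$ *open weak delineable* (OWD) on an open set $S\subseteq\mathbb R^j$ if every component $U$ of $f\ne0$ satisfies
$$S\subseteq\pi^n_j(U)\qquad\text{or}\qquad S\cap\pi^n_j(U)=\emptyset .$$
Call $f$ OWD *over* $h\in\mathbb R[x_1,\dots,x_j]$ if it is OWD on each component of $h\ne0$.

**Problem.** Prove that the algorithm of [HDHX], Algorithm 1 below, meets this specification.

> **In:** a nonzero $f\in\mathbb Z[x_1,\dots,x_n]$.
>
> **Out:** $h_j\in\mathbb Z[x_1,\dots,x_j]$, for $1\le j<n$, such that $f$ is OWD over $h_j$.

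Nothing is lost by excluding $f=0$, for which there is no component $U$ and the condition is vacuous.

## 3. Preliminaries

Let $\boldsymbol x=(x_1,\dots,x_k)$ with $k\ge0$, and let $y$ be one more variable. The boundary of an open set $W$ is $\partial W=\overline W\setminus W$.

**Definition 2.** Let $p\in\mathbb Z[\boldsymbol x,y]$ and let $Q\subset\mathbb Z[\boldsymbol x,y]$ be finite. Write $\operatorname{Zero}(Q)$ for the set of common real zeros of $Q$, and put $pQ=\{pq\mid q\in Q\}$. Thus
$$\operatorname{Zero}(pQ)=\operatorname{Zero}(p)\cup\operatorname{Zero}(Q).$$
The set $\operatorname{coeffs}(Q,y)\subset\mathbb Z[\boldsymbol x]$ consists of all coefficients in $y$ of all members of $Q$. We call $Q$ *coprime* if no nonconstant polynomial divides all its members.

**Definition 3** (Brown's operator, as in [HDHX, Definition 12]). Let $0\neq p\in\mathbb Z[\boldsymbol x,y]$. Let $s=\operatorname{sqrfree}(p)$ be the product of its distinct nonconstant irreducible factors, and let $s_y=\partial s/\partial y$. Put
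$$\mathtt{Bp}(p,y)=\begin{cases}\operatorname{Res}(s,s_y,y)&\text{if }\deg(p,y)>0,\\ p&\text{otherwise.}\end{cases}$$

Note that $\operatorname{Zero}(s)=\operatorname{Zero}(p)$. We write $\operatorname{lc}(s,y)$ for the leading coefficient of $s$ in $y$.

**Lemma 4.** *Let $p$ and $s$ be as in Definition 3, and let $Q\subset\mathbb Z[\boldsymbol x,y]$ be coprime.*

1. *The polynomial $\mathtt{Bp}(p,y)$ is nonzero. It vanishes at $\alpha\in\mathbb R^k$ if $\operatorname{lc}(s,y)(\alpha)=0$, or if $s(\alpha,y)$ and $s_y(\alpha,y)$ have a common root.*
2. *The points $\alpha$ for which the line $\{\alpha\}\times\mathbb R$ misses $\operatorname{Zero}(Q)$ are dense in $\mathbb R^k$.*

*Proof.* (1) If $\deg(p,y)=0$, either condition gives $p(\alpha)=0$. Otherwise $s$ is squarefree in $\mathbb Q(\boldsymbol x)[y]$ by Gauss's lemma, so the resultant is nonzero. The resultant is divisible by $\operatorname{lc}(s,y)$, which divides the first column of the Sylvester matrix. It also lies in the ideal of $\mathbb Z[\boldsymbol x,y]$ generated by $s$ and $s_y$.

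(2) By Gauss's lemma, the members of $Q$ have gcd $1$ in $\mathbb Q(\boldsymbol x)[y]$. Clearing denominators in Bézout's identity gives a nonzero $r\in\mathbb Z[\boldsymbol x]$ in the ideal generated by $Q$. Every $\alpha$ with $r(\alpha)\ne0$ has the required property. ∎

## 4. Open Weak CAD: Boundary Property and Correctness

In this section, we show how equations for a boundary pass through one projection (Proposition 5). We then recall the algorithm and deduce its correctness (Theorem 7).

**Proposition 5.** *Let $W\subseteq\mathbb R^k\times\mathbb R$ be open, and let $\pi$ be the projection to $\mathbb R^k$. Let $0\ne p\in\mathbb Z[\boldsymbol x,y]$, and let $Q\subset\mathbb Z[\boldsymbol x,y]$ be coprime. If $\partial W\subseteq\operatorname{Zero}(pQ)$, then*
$$\partial\,\pi(W)\subseteq\operatorname{Zero}\big(\mathtt{Bp}(p,y)\operatorname{coeffs}(Q,y)\big).$$

*Proof.* Let $s=\operatorname{sqrfree}(p)$ and $\alpha\in\partial\,\pi(W)$. The set $\pi(W)$ is open. Hence $\alpha\notin\pi(W)$, and by Lemma 4(2) there are points $\alpha_m\in\pi(W)$ with $\alpha_m\to\alpha$ whose lines $\{\alpha_m\}\times\mathbb R$ miss $\operatorname{Zero}(Q)$.

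Choose a maximal interval $(u_m,v_m)$ in the nonempty open set $\{t\mid(\alpha_m,t)\in W\}$. If $t$ is a finite endpoint of this interval, then $(\alpha_m,t)\in\partial W\setminus\operatorname{Zero}(Q)$, so $s(\alpha_m,t)=0$. Pass to a subsequence along which $u_m\to u$ and $v_m\to v$ in $[-\infty,+\infty]$. There are three cases.

*Case 1: $u<v$.* For $u<t<v$ we have $(\alpha_m,t)\in W$ for large $m$, while $(\alpha,t)\notin W$. So $(\alpha,t)\in\partial W$. Therefore $s(\alpha,y)q(\alpha,y)$ is the zero polynomial for every $q\in Q$. Either $s(\alpha,y)$ is zero, and then $\operatorname{lc}(s,y)(\alpha)=0$, or every $q(\alpha,y)$ is zero, and then $\alpha\in\operatorname{Zero}(\operatorname{coeffs}(Q,y))$.

*Case 2: $u=v\in\mathbb R$.* For large $m$, both $u_m$ and $v_m$ are roots of $s(\alpha_m,y)$. By Rolle's theorem, $s_y(\alpha_m,y)$ has a root between them. In the limit, $s(\alpha,u)=s_y(\alpha,u)=0$.

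*Case 3: $u=v=\pm\infty$.* Put $t_m=u_m$ if the limit is $+\infty$, and $t_m=v_m$ otherwise. Then $t_m$ is finite for large $m$, and $|t_m|\to\infty$. Dividing $s(\alpha_m,t_m)=0$ by $t_m^{\deg(s,y)}$ and taking the limit gives $\operatorname{lc}(s,y)(\alpha)=0$.

By Lemma 4(1), in every case $\alpha$ is a zero of $\mathtt{Bp}(p,y)$ or a common zero of $\operatorname{coeffs}(Q,y)$. ∎

The proposition suggests how to eliminate several variables. Apply it with each choice of the last variable, collect the resulting equations, and take out a common factor so that it applies again. This is what the operator of [HDHX] does.

**Definition 6** (Open weak CAD projection operator, [HDHX, Definition 27]). Let $0\neq f\in\mathbb Z[x_1,\dots,x_n]$. Put $H_\emptyset=f$ and $Q_\emptyset=\{1\}$. For a nonempty $Y\subsetneq\{x_1,\dots,x_n\}$ and $y\in Y$, write $Y-y$ for $Y\setminus\{y\}$ and define
$$B_{Y,y}=\mathtt{Bp}(H_{Y-y},y),\qquad H_Y=\gcd_{y\in Y}B_{Y,y},\qquad Q_Y=\bigcup_{y\in Y}\frac{B_{Y,y}}{H_Y}\operatorname{coeffs}(Q_{Y-y},y).$$

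These polynomials involve only the variables outside $Y$. By Lemma 4(1), all $B_{Y,y}$ and $H_Y$ are nonzero. In the notation of [HDHX],
$$H_Y=\mathtt{Hp}(f,[Y]),\qquad B_{Y,y}=\mathtt{Hp}(f,[Y],y),\qquad Q_Y=\mathtt{Hp}^{*}(f,[Y]).$$

**Algorithm 1** ([HDHX, Algorithm 1]).

> **In:** a nonzero $f\in\mathbb Z[x_1,\dots,x_n]$.
>
> **1:** For $1\le j<n$, put $Y_j=\{x_{j+1},\dots,x_n\}$ and compute $H_{Y_j}$ and $Q_{Y_j}$.
>
> **2:** For $1\le j<n$, put $h_j=H_{Y_j}\sum_{q\in Q_{Y_j}}q^2$.
>
> **Out:** $h_1,\dots,h_{n-1}$.

**Theorem 7** (Correctness, [HDHX, Theorem 29]). *For every nonzero $f\in\mathbb Z[x_1,\dots,x_n]$ and every $1\le j<n$, the polynomial $f$ is OWD over the output $h_j$ of Algorithm 1.*

*Proof.* Let $U$ be a component of $f\neq0$. Let $U_Y$ be the open set obtained from $U$ by projecting away the coordinates in $Y$. We show by induction on $|Y|$ that
$$Q_Y\text{ is coprime}\qquad\text{and}\qquad\partial U_Y\subseteq\operatorname{Zero}(H_YQ_Y).\tag{1}$$
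For $Y=\emptyset$ this holds because $\partial U\subseteq\operatorname{Zero}(f)$. Let $Y\neq\emptyset$.

Suppose that a nonconstant irreducible $g$ divides all members of $Q_Y$. By the definition of the gcd, $g\nmid B_{Y,y}/H_Y$ for some $y\in Y$. Then $g$ divides all members of $\operatorname{coeffs}(Q_{Y-y},y)$, hence all members of $Q_{Y-y}$. This contradicts the induction hypothesis, so $Q_Y$ is coprime.

For each $y\in Y$, the set $U_Y$ is the projection of $U_{Y-y}$ along $y$. By the induction hypothesis and Proposition 5, every member of $B_{Y,y}\operatorname{coeffs}(Q_{Y-y},y)$ vanishes on $\partial U_Y$. The union of these polynomial sets over $y\in Y$ is $H_YQ_Y$. This proves (1).

Now take $Y=Y_j$. Then $U_Y=\pi^n_j(U)$ and $\operatorname{Zero}(H_YQ_Y)=\operatorname{Zero}(h_j)$. A component of $h_j\ne0$ is connected, and by (1) it misses the boundary of $\pi^n_j(U)$. So it is contained in $\pi^n_j(U)$ or disjoint from it. ∎

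**Remark 8.** The only properties of $\mathtt{Bp}$ used are those in Lemma 4(1). One may therefore discard constant factors and multiplicities from the resultants, as the worked examples of [HDHX] do. The proof is also unchanged if, for each $Y$, the gcd and the union in Definition 6 both run over the same nonempty subset of $Y$. Using only some of the orders was proposed by Han, Dai and Xia (2014, Remark 10).

## 5. Application: Open Sample

In the course of proving Theorem 7, [HDHX] obtain a relative form of it, which they use to compute sample points. We recover both results here. This does require the connectedness statement avoided above (Han, Jin and Xia, 2016, Theorem 29; [HDHX, Lemma 20]), which follows quickly from Lemma 4(2).

**Lemma 9.** *If $S\subseteq\mathbb R^j$ is open and connected and $Q\subset\mathbb Z[x_1,\dots,x_j]$ is coprime, then $S\setminus\operatorname{Zero}(Q)$ is connected.*

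*Proof.* The connected components of $S\setminus\operatorname{Zero}(Q)$ are open. Let $W$ be one of them, let $C\subseteq S$ be an open box with sides parallel to the axes, and let $z\in C\cap\overline W$. Fix a coordinate direction. By Lemma 4(2), $z$ is a limit of points $z_m\in C\cap W$ whose lines in that direction miss $\operatorname{Zero}(Q)$. Each such line meets $C$ in a segment, which must lie in $W$. So the parallel segment through $z$ lies in $\overline W$.

Changing one coordinate at a time gives $C\subseteq\overline W$. Thus $S\cap\overline W$ is nonempty, open and closed in $S$. Hence $W$ is dense in $S$, and there is no second component. ∎

**Corollary 10** (Relative form). *Let $f$ and $j$ be as in Theorem 7, and let $S$ be a component of $H_{Y_j}\ne0$. Then $f$ is OWD on $S\setminus\operatorname{Zero}(Q_{Y_j})$.*

*Proof.* This set is connected by (1) and Lemma 9, so it lies in one component of $h_j\neq0$. Apply Theorem 7. ∎

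Put $Y_n=\emptyset$ and $p_i=H_{Y_i}$ for $1\le i\le n$, so that $p_n=f$. Define
$$g_n=1,\qquad g_i=\operatorname{lc}(g_{i+1},x_{i+1})\,\frac{\mathtt{Bp}(p_{i+1},x_{i+1})}{p_i}\quad(1\le i<n).\tag{2}$$
By descending induction, $g_i$ is a nonzero member of $Q_{Y_i}$. It is denoted $\mathtt{Hp}(f,i+1)$ in [HDHX].

**Definition 11** (Reduced open CAD, [HDHX, Section 5]). Fix $1\le j<n$. Start with a set $P_j\subset\mathbb R^j\setminus\operatorname{Zero}(p_jg_j)$ that meets every component of $p_j\ne0$. For $i=j,\dots,n-1$, form $P_{i+1}$ as follows. For each $\alpha\in P_i$ and each component $J\subseteq\mathbb R$ of $p_{i+1}(\alpha,x_{i+1})\ne0$, choose $\beta\in J$ with $g_{i+1}(\alpha,\beta)\neq0$, and put $(\alpha,\beta)$ into $P_{i+1}$. The final set $P_n$ is a *reduced open CAD* of $f$.

These choices are always possible. By construction $g_i(\alpha)\neq0$ for $\alpha\in P_i$, so (2) shows that $g_{i+1}(\alpha,x_{i+1})$ is not the zero polynomial.

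**Theorem 12** ([HDHX, Section 5]). *A reduced open CAD of a nonzero $f\in\mathbb Z[x_1,\dots,x_n]$ meets every component of $f\ne0$.*

*Proof.* Let $U$ be such a component, and put $W_i=\pi^n_i(U)$, with $W_n=U$. We first note that
$$\text{if a component }S\text{ of }p_i\neq0\text{ meets }W_i,\text{ then }S\setminus\operatorname{Zero}(g_i)\subseteq W_i.\tag{3}$$
For $i=n$ we have $S=U$. For $i<n$, the nonempty open set $S\cap W_i$ has a point outside $\operatorname{Zero}(g_i)$. Since $\operatorname{Zero}(Q_{Y_i})\subseteq\operatorname{Zero}(g_i)$, Corollary 10 gives (3).

The nonempty open set $W_j$ meets some component of $p_j\ne0$, so $P_j\cap W_j\neq\emptyset$ by (3). Suppose that $\alpha\in P_i\cap W_i$ with $i<n$. By (2) and $(p_ig_i)(\alpha)\neq0$, the polynomial $\mathtt{Bp}(p_{i+1},x_{i+1})$ does not vanish at $\alpha$. By Lemma 4(1), $p_{i+1}(\alpha,x_{i+1})$ is not the zero polynomial.

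The fiber of $W_{i+1}$ over $\alpha$ is open and nonempty, so it meets one of the intervals $J$ of Definition 11. The component of $p_{i+1}\ne0$ containing $\{\alpha\}\times J$ therefore meets $W_{i+1}$. By (3), the point $(\alpha,\beta)$ chosen for $J$ lies in $W_{i+1}$. Induction gives $P_n\cap U\ne\emptyset$. ∎

## 6. Examples

**Example 1.** All three cases in the proof of Proposition 5 occur.

1. Let $W=\{(x_1,x_2,y)\mid(x_1,x_2)\neq(0,0)\}$, $p=1$ and $Q=\{x_1,x_2\}$. As the base point tends to the origin, the fiber remains the whole line.
2. Let $W$ be the open unit disk, $p=x_1^2+y^2-1$ and $Q=\{1\}$. As $x_1\to1^-$, the fiber shrinks to a point.
3. Let $W=\{x_1>0,\ x_1y>1\}$, $p=x_1y-1$ and $Q=\{1\}$. As $x_1\to0^+$, the fiber $(1/x_1,+\infty)$ escapes to infinity.

**Example 2.** Proposition 5 fails without coprimality. Let $W$ be the open unit disk, $p=1$ and $Q=\{x_1^2+y^2-1\}$. Then $\mathtt{Bp}(p,y)\operatorname{coeffs}(Q,y)$ contains $1$, whereas $\partial\,\pi(W)=\{\pm1\}$.

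**Example 3.** The sum of squares in $h_j$ cannot be omitted. Let $f=x_1x_3+x_2x_4-1$ and $Y=\{x_3,x_4\}$. Up to signs, $B_{Y,x_3}=x_2$ and $B_{Y,x_4}=x_1$. Hence $H_Y=1$, $Q_Y=\{x_1,x_2\}$ and $h_2=x_1^2+x_2^2$. The set $f>0$ projects onto $\mathbb R^2\setminus\{0\}$. So $f$ is OWD over $h_2$ but not over $H_Y$.
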